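\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{GOE Fluctuations of the Real Eigenvalues\\ of the Real Ginibre Ensemble, Given the Complex Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth linear statistics of the real eigenvalues of an $N\times N$ real Ginibre matrix have a variance of order $\sqrt N$. We prove that, conditionally on the non-real eigenvalues, their variance has a finite limit and they are asymptotically Gaussian with exactly the covariance of the Gaussian orthogonal ensemble (GOE). If the real eigenvalues outside a fixed bulk interval are given as well, the GOE law holds on that interval, and also for the Stieltjes transform at most points of most mesoscopic scales. The conditional law is a log-gas whose weight is rough on the scale of the level spacing. An auxiliary Gaussian field turns every log-gas with $0<\beta<2$ into a mixture of determinantal processes. From this we derive a sharp lower bound for the variance, assuming bounds on the total variation of the potential and on one ratio of partition functions. The lower bound fails at $\beta=2$.
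\end{abstract}

\section{Introduction}

Sommers and Wieczorek \cite{SW} expressed all $n$-point densities of the real Ginibre ensemble \cite{Gin} through one skew-symmetric kernel. The kernel serves the real and the complex eigenvalues alike, and they took this as evidence of a deep connection between the two. Here we ask what this connection means for a single matrix. If the complex eigenvalues are known, what remains random in the real ones?

The unconditional theory is well developed. The joint density is due to Lehmann and Sommers \cite{LS} and Edelman \cite{Ed}, the density of real eigenvalues to Edelman, Kostlan and Shub \cite{EKS}, and the Pfaffian correlations to \cite{FN,Som,BS,SW}. There are about $\sqrt{2N/\pi}$ real eigenvalues. Their linear statistics are asymptotically Gaussian with a variance of order $\sqrt N$, as for independent points \cite{FN,Kop,Simm,FS}. Smooth statistics of the whole spectrum have a bounded variance \cite{Kop,CES}, so the two kinds of eigenvalues screen each other. Byun and Lee \cite{BL} recently found the joint cumulants of their numbers in a disc. Conditioning on an atypical number of real eigenvalues was studied in \cite{GPTW}, and conditioning of the complex Ginibre process on the outside of a domain in \cite{GP}. We know of no earlier result on the fluctuations of the real eigenvalues given the complex ones.

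Let $J$ be an $N\times N$ matrix with independent real standard Gaussian entries and eigenvalues $\lambda$. Let $\cC$ be the $\sigma$-algebra generated by the non-real eigenvalues. For a compact interval $B$, let $\cF_B\supset\cC$ be generated by all eigenvalues in $\C\setminus\sqrt N B$. For a function $f=\sum_{k\ge0}f_kT_k$ on $I=[-1,1]$, with $T_k$ the Chebyshev polynomials, put
\begin{equation}
v(f)=\frac12\sum_{k\ge1}kf_k^2 .
\end{equation}
This is the limiting variance of $\operatorname{Tr}f(H)$ for a GOE matrix $H$ scaled to have spectrum $I$ \cite{Joh}. We write $v_B(f)$ for the same quantity after mapping $B$ affinely onto $I$.

\begin{theorem}\label{T1}
Let $f\in C^\infty(\R)$ be real and of at most polynomial growth, and let $B\subset(-1,1)$ be a fixed compact interval of positive length. As $N\to\infty$ the following hold.
\begin{enumerate}
\item[(a)] Let $X=\sum_{\lambda\in\R}f(\lambda/\sqrt N)$. Then $\Var(X|\cC)\to v(f)$ in $L^1$. The conditional law of $X-\E[X|\cC]$ given $\cC$ converges weakly, in probability, to $\mathcal N(0,v(f))$.
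\item[(b)] The same is true for $X=\sum_{\lambda\in\sqrt NB}f(\lambda/\sqrt N)$, with $\cF_B$ and $v_B(f)$ in place of $\cC$ and $v(f)$.
\item[(c)] Let $z=x+iN^{-t}$, with $(x,t)$ uniform on $B\times(0,\frac12)$ and independent of $J$. Given $\cF_B$ and $z$, the suitably centred law of
\[
2\im z\sum_{\lambda\in\sqrt NB}\frac1{\lambda/\sqrt N-z}
\]
converges weakly, in probability, to the circular complex Gaussian law of variance $2$, which is the GOE value.
\end{enumerate}
\end{theorem}

Thus the complex eigenvalues account for the whole fluctuation of size $N^{1/4}$, and what they leave undetermined fluctuates like a real symmetric matrix. For example, $\operatorname{Tr}J/\sqrt N$ has variance $1$, and its conditional variance given the complex eigenvalues tends to $\frac12$.

The upper bound on the conditional variance follows quickly from \cite{CES}. The difficulty is the lower bound. We must show that no function of the complex eigenvalues predicts the real ones better than a linear statistic does, although the complex eigenvalues next to the axis form a landscape of traps that might pin them. Central limit theorems for log-gases \cite{Joh,BLS} need a potential that is smooth on the macroscopic scale, and do not apply. Related pinning questions are those of Schmid \cite{Sch} and, for the discrete Gaussian chain at high temperature, of Garban \cite{Gar}.

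Here we will let an observer see the real eigenvalues through a log-correlated Gaussian noise. Given the observation they form a determinantal process, whose mean is computed from orthogonal polynomials. The mean turns out to be linear in the observation, and this forces the fluctuations to be Gaussian with the right variance. Sections \ref{S3}--\ref{S5} do this for a general log-gas, and section \ref{S6} returns to the matrix $J$.

Several tools are borrowed. Orthogonal polynomials of Gaussian multiplicative chaos were studied, on the circle, by Chhaibi and Najnudel \cite{CN}. Lemma \ref{L1} is a finite-scale version of Szeg\H o's inequality \cite{Sim}. Lemma \ref{L4} is an instance of Tweedie's formula \cite{Efr}. Lemma \ref{L5} adapts the theory of reflectionless limits of Jacobi matrices \cite{Rem}. Reading fluctuations off such limits is the method of Breuer and Duits \cite{BD}.

\section{Conditional density of eigenvalues}

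\subsection{Freezing the complex eigenvalues}

For even and odd $N$, an unordered spectrum with $l$ complex conjugate pairs has the density \cite{LS,Ed,SW}
\begin{equation}\label{jpd}
K_N\,2^l\prod_{i<j}|\lambda_i-\lambda_j|\prod_i e^{-\re\lambda_i^2/2}\erfc(\sqrt2|\im\lambda_i|)^{1/2},
\qquad K_N^{-1}=\prod_{k=1}^N2^{k/2}\Gamma(k/2).
\end{equation}
The number $n$ of eigenvalues in $\sqrt NB$ is $\cF_B$-measurable. Given $\cF_B$, these eigenvalues have a density proportional to
\begin{equation}\label{cond}
\prod_{i<j}|x_i-x_j|\prod_iW(x_i),\qquad W(x)=e^{-x^2/2}\prod_{\lambda\notin\sqrt NB}|x-\lambda| .
\end{equation}

\subsection{A log-gas with a rough weight}

Fix $0<\beta<2$ and $\eta>-1$, and put $\gamma=\sqrt{2-\beta}$. Let $w=(1-x^2)^\eta e^{-V}$ on $I$, where $V$ has finite total variation $\TV(V)$. The log-gas $x_1,\dots,x_n$ has the law defined by the partition function
\begin{equation}\label{tau}
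\tau_n=\frac1{n!}\int_{I^n}\prod_{i<j}|2(x_i-x_j)|^\beta\prod_iw(x_i)\,dx_i .
\end{equation}
Let $\omega(dx)=dx/(\pi\sqrt{1-x^2})$. Given an integer $s$, we measure the cost of adding one particle by
\begin{equation}\label{E}
\cE=\cE(s)=\log\frac{\tau_{n+1}}{\tau_n}-\int\log w\,d\omega+\frac{\gamma^2}2\log s .
\end{equation}

\begin{theorem}\label{T2}
Fix $0<\beta<2$ and $\eta>-1$. Consider a sequence of triples $(s,n,V)$ with $s\to\infty$ and
\begin{equation}\label{hyp}
n+\TV(V)\le s,\qquad \max(\cE,0)=o(\sqrt{\log s}).
\end{equation}
\begin{enumerate}
\item[(a)] For every real polynomial $f$, $\liminf\Var\sum_if(x_i)\ge v(f)/\beta$. If the variance tends to $v(f)/\beta$, the centred sum converges in law to $\mathcal N(0,v(f)/\beta)$.
\item[(b)] Let $z=x+is^{-t}$ and $Y=2\im z\sum_i(x_i-z)^{-1}$, and let $Y_0$ be the non-random number (\ref{Y0}). The bounded Lipschitz distance between the law of $Y-Y_0$ and the circular complex Gaussian law of variance $2/\beta$ tends to $0$ in Lebesgue measure on $(x,t)\in(-1,1)\times(0,1)$.
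\end{enumerate}
\end{theorem}

Part (a) is false for $\beta=2$. Take $w\,dx=(1+2\sum_{k\ge1}\rho^kT_{2nk})\,\omega$ with $-1<\rho<0$, and let $s$ be a large multiple of $n$. The orthogonal polynomials of degree at most $n$ are the $T_j$. One finds that $\cE$ is bounded, while $\Var\sum x_i=(1+\rho)/4<1/4$ for $n\ge2$.

Below, $c_0>0$ and $C$ are constants that do not depend on $s,n,V$ or $N$. We write $\|\cdot\|$ for the norm of $L^1(\omega)$, and $\Var Y=\E|Y-\E Y|^2$ for complex $Y$.

\section{Auxiliary Gaussian field}\label{S3}

\subsection{Definition}

Let $g_1,g_2,\dots$ be independent standard Gaussians, independent of the particles. The field
\begin{equation}
\xi=\sum_{k\ge1}\sqrt{2/k}\,g_kT_k
\end{equation}
on $I$ has the covariance $\mathsf C(x,x')=-\log|2(x-x')|$. It satisfies $\int\xi\,d\omega=0$, and $\int\mathsf C(x,x')\,\omega(dx)=0$ for $x'\in I$. Since $\gamma^2<2$, the multiplicative chaos $M=M[\xi]={:}e^{\gamma\xi}{:}\,dx$ exists. We use the following standard facts \cite{Kah,RV,Sha}.

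\begin{enumerate}
\item[(G1)] $\E M=dx$. Almost surely $M$ has full support and no atoms. Moreover $\E M(I)^p<\infty$ for all real $p<2/\gamma^2$.
\item[(G2)] On an interval $D\subset I$, mapped affinely to $I$, the field has the law of $\xi'+Z$. Here $\xi'$ is a copy of $\xi$ and $Z$ is an independent $\mathcal N(0,\log(2/|D|))$ variable. Jointly with this, $M(D)=(|D|/2)^{1+\gamma^2/2}e^{\gamma Z}M[\xi'](I)$.
\item[(G3)] Put $\psi=\xi+\gamma\sum_i\mathsf C(\cdot,x_i)$. For measurable $\Phi\ge0$,
\[
\E\int\Phi(\xi,\mathbf x)\prod_iM(dx_i)=\int\E\,\Phi(\psi,\mathbf x)\prod_{i<j}|2(x_i-x_j)|^{-\gamma^2}d\mathbf x .
\]
For almost every $\mathbf x$, almost surely, $M[\psi](dx)=\prod_i|2(x-x_i)|^{-\gamma^2}M(dx)$.
\end{enumerate}

\subsection{From $\beta<2$ to $\beta=2$}

From now on $\mathbf x$ is the log-gas and $\psi$ is the observation defined in (G3). For a measure $\mu$ on $I$ let
\[
\sigma_k(\mu)=\frac1{k!}\int\prod_{i<j}|2(x_i-x_j)|^2\prod_{i=1}^k\mu(dx_i).
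\]
Because $2-\gamma^2=\beta$, (G3) has three consequences. First, $\E\sigma_k(wM)=\tau_k$ for all $k$. Secondly, the law of $\psi$ has the density $\sigma_n(wM)/\tau_n$ with respect to that of $\xi$. Thirdly, \emph{given $\psi$, the particles form the orthogonal polynomial ensemble of the measure}
\begin{equation}
\mu=w\,M[\psi],
\end{equation}
that is, their conditional law is proportional to $\prod_{i<j}(x_i-x_j)^2\prod\mu(dx_i)$.

Let $p_j$ be the orthonormal polynomials of $\mu$. Then $p_j=h_j^{-1/2}\prod_t2(x-t)$, where $t$ runs over the $j$ zeros, all in $I$, and $h_j=\sigma_{j+1}(\mu)/\sigma_j(\mu)$. The number $h_j$ is the least squared $L^2(\mu)$ norm of a polynomial with leading term $(2x)^j$. Multiplying the minimizer for $h_n$ by $2T_{j-n}$, and using the density of $\psi$, we obtain
\begin{equation}\label{h}
h_j\le4h_n\quad(j\ge n),\qquad \E h_n=\tau_{n+1}/\tau_n .
\end{equation}

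\subsection{Conditional mean and variance}

Let $T$ be the Jacobi matrix of $\mu$, so that $xp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1}$. For bounded $f$ the determinantal structure gives
\begin{equation}\label{det}
\E\Bigl[\sum f(x_i)\Big|\psi\Bigr]=\sum_{j<n}f(T)_{jj},\qquad
\Var\Bigl(\sum f(x_i)\Big|\psi\Bigr)=\sum_{i<n\le j}|f(T)_{ij}|^2 .
\end{equation}
For $z=x+iy$ with $y>0$, put $q_j(z)=\int p_j(t)(t-z)^{-1}\mu(dt)$. Then $(T-z)^{-1}_{ij}=p_i(z)q_j(z)$ for $i\le j$. In particular $G_j=p_jq_j$ is the Stieltjes transform of a probability measure on $I$. Define
\begin{equation}\label{m}
m_-=-\frac{a_np_{n-1}}{p_n}=a_n^2\int\frac{\nu_-(dt)}{t-z},\qquad
m_+=\frac{a_nq_{n-1}}{q_n}=z-b_n+a_{n+1}^2\int\frac{\nu_+(dt)}{t-z}.
\end{equation}
Here $\nu_\pm$ are the spectral measures, at the sites $n\pm1$, of the blocks of $T$ with indices $>n$ and $<n$. They are probability measures on $I$. If $n=0$ we put $m_-=0$ and $m_+=-1/G_0$. The recurrence and the Wronskian identity give
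\begin{equation}\label{im}
m_++m_-=-\frac1{G_n},\qquad \im m_-=y\sum_{i<n}\Bigl|\frac{p_i}{p_n}\Bigr|^2,\qquad \im m_+=y\sum_{j\ge n}\Bigl|\frac{q_j}{q_n}\Bigr|^2 .
\end{equation}
Let $S=\sum_i(x_i-z)^{-1}$ and $Y=2yS$. By (\ref{det}) and (\ref{im}),
\begin{equation}\label{var}
\Var(Y|\psi)=\frac{4\im m_+\im m_-}{|m_++m_-|^2}=1-|\alpha|^2,\qquad \alpha=\frac{m_++\overline{m_-}}{m_++m_-}.
\end{equation}
The Christoffel--Darboux formula gives
\[
\E[S|\psi]=a_n(p_n'q_{n-1}-p_{n-1}'q_n)=-\frac{p_n'}{p_n}-\frac{m_-'}{m_++m_-}.
\]
Since $(m_+'+m_-')/(m_++m_-)=-G_n'/G_n$, it follows that
\begin{equation}\label{mean}
\Bigl|\E[S|\psi]+\frac{p_n'}{p_n}\Bigr|\le\Bigl|\frac{G_n'}{G_n}\Bigr|+\frac{|m_+'|}{\im m_+}.
\end{equation}

\section{Orthogonal polynomials}

\subsection{Size of the polynomials}

We show that $p_j^2$ nearly compensates the weight. Put
\begin{equation}
F_j^0=\log p_j^2+\log w-\gamma^2\sum_i\log|2(\cdot-x_i)|,\qquad F_j=F_j^0+\gamma\xi-\frac{\gamma^2}2\log s,
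\end{equation}
so that $p_j^2\,d\mu=e^{F_j^0}dM$. Divide $I$ into $\ell=\lceil s\log^2s\rceil$ intervals $D$, called cells, each of $\omega$-measure $1/\ell$. They satisfy $|D|\ge c_0\ell^{-2}$, and the average of $|\log(\ell|D|)|$ over the cells is bounded. A bar on $F_j$, $F_j^0$ or $\xi$ denotes the step function of $\omega$-averages over the cells.

\begin{lemma}\label{L1}
Let $s\ge16$, $n+\TV(V)\le s$ and $n\le j\le n+s$. Then
\[
\E\|F_j^0-\bar F_j^0\|\le C/\log s,\qquad \E\|\bar F_j\|\le\cE+C\log\log s .
\]
In particular $\cE\ge-C\log\log s$.
\end{lemma}

\begin{proof}
Let $\omega_D=\ell\omega|_D$ and $\nu_D=M|_D/M(D)$. We first claim that
\begin{equation}\label{osc}
\E\,\frac1\ell\sum_D\iint|F_j^0(x)-F_j^0(x')|\,\omega_D(dx)\,(\omega_D+\nu_D)(dx')\le\frac C{\log s}.
\end{equation}
Up to a constant, $F_j^0=-V+\sum_tc_t\log|x-t|$ with points $t\in I$ and $\sum|c_t|\le Cs$. The term $V$ contributes at most $2s/\ell$. Consider one term $\log|x-t|$. Leave out the at most four cells that contain $t$ or touch a cell containing it. The oscillations over all other cells add up to at most $C\log\ell$. Each omitted cell contributes at most $C\log\ell+\Theta$, where
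\[
\Theta=\max_D\sup_{t\in I}\int\log\frac2{|x-t|}\,\nu_D(dx).
\]
Fix $1<p<2/\gamma^2$. By (G2), $\E M(D')^p=C|D'|^{1+(p-1)(1-p\gamma^2/2)}$ for every interval $D'\subset I$. Summing over dyadic intervals gives $\epsilon_0>0$ and an integrable random variable $A$ with $M(D')\le A|D'|^{\epsilon_0}$ for all $D'$. Hence
\[
\Theta\le C\bigl(1+\log^+A+\max_D\log^+(1/M(D))\bigr).
\]
By (G1) and (G2), $\E\sum_DM(D)^{-1}\le\ell^C$, so that $\E\Theta\le C\log\ell$. The left side of (\ref{osc}) is therefore at most $Cs\log\ell/\ell$. This proves the claim and the first assertion.

Jensen's inequality gives $\int F_j^0\,d\nu_D\le\log\bigl(\int_Dp_j^2\,d\mu/M(D)\bigr)$. Thus on $D$
\begin{equation}\label{three}
\bar F_j\le\log\Bigl(\ell\int_Dp_j^2\,d\mu\Bigr)+\Bigl[\bar F_j^0-\int F_j^0\,d\nu_D\Bigr]+\Bigl[\gamma\bar\xi-\log(\ell M(D))-\frac{\gamma^2}2\log s\Bigr].
\end{equation}
We average the positive parts over the cells. The first term gives at most $\int p_j^2\,d\mu=1$. The second is bounded by (\ref{osc}). In the third, the variable $Z$ of (G2) cancels, and the term has the law of
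\[
\gamma\int\xi'd\omega_D'-\log M[\xi'](I)-\Bigl(1+\frac{\gamma^2}2\Bigr)\log\frac{\ell|D|}2+\frac{\gamma^2}2\log\frac\ell s .
\]
Here $\omega'_D$ is the image of $\omega_D$ on $I$, whose logarithmic energy is bounded uniformly in $D$ and $\ell$. Altogether $\E\int\bar F_j^+d\omega\le C\log\log s$.

Finally,
\[
\int\bar F_j\,d\omega=-\log h_j+\int\log w\,d\omega-\frac{\gamma^2}2\log s .
\]
By (\ref{h}) and Jensen's inequality its expectation is at least $-\cE-\log4$. Now use $|\bar F_j|=2\bar F_j^+-\bar F_j$.
\end{proof}

\subsection{Positive harmonic functions}

Write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. The harmonic extension of $F=\sum c_kT_k$ from $I$ to its complement is $\cH F(z)=\sum c_k\re\zeta^k$. For $t\in I$,
\begin{equation}\label{Hlog}
\cH[\log|2(\cdot-t)|](z)=\log|2(z-t)|+\log|\zeta| .
\end{equation}
A positive harmonic function $u$ on the upper half-plane satisfies
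\begin{equation}\label{pos}
y|\nabla u|\le u,\qquad \int_{-1}^1u(x+iy)\,dx\le Cu(i)\quad(0<y\le\tfrac12).
\end{equation}
For $u=\cH|F|$ we have $u(i)\le C\|F\|$. Applying (\ref{pos}) to $\re(-iG_j)^{\pm1/2}\ge|G_j|^{\pm1/2}/\sqrt2$ gives
\begin{equation}\label{logG}
\int_{-1}^1\bigl|\log|G_j(x+iy)|\bigr|\,dx\le C\quad(0<y\le\tfrac12).
\end{equation}

Fix $0<\epsilon<\frac12$ and a smooth probability density $\chi$ with compact support in $(-1,1)$. For the rest of this section constants may depend on $\epsilon$ and $\chi$. Let $z=x+iy$ be random and independent of everything else: $x$ has the density $\chi$, and $y=s^{-t}$ with $t$ uniform on $[\epsilon,1-\epsilon]$. We write $\E_z$ for the average over $z$.

\begin{lemma}\label{L2}
For large $s$, every positive harmonic function $u$ on the upper half-plane satisfies
\[
\E_z\bigl[y^2|\nabla\log u|^2\bigr]\le\frac C{\log s}\Bigl(1+\int\chi(x)\log^+\frac{u(i)}{u(x+i/s)}\,dx\Bigr).
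\]
\end{lemma}

\begin{proof}
Put $\phi=\log(u(i)/u)$. Then $\Delta\phi=|\nabla\log u|^2$, and by Harnack's inequality $|\phi|\le C+|\log y|$ for $|x|\le1$, $y\le2$. Let $\Psi=\chi(x)(y-1/s)\chi_1(y)$, where $\chi_1\ge0$ is smooth, equals $1$ for $y\le1$ and vanishes for $y\ge2$. Green's formula on $\{y>1/s\}$ gives
\[
\iint\Psi\,\Delta\phi=\iint\phi\,\Delta\Psi+\int\chi(x)\phi(x+i/s)\,dx .
\]
The first term on the right is bounded. On the range of $z$ we have $\Psi\ge\chi y/2$, and the density of $z$ is $\chi(x)/((1-2\epsilon)y\log s)$.
\end{proof}

\subsection{The conditional mean on most scales}

\begin{lemma}\label{L3}
Assume (\ref{hyp}). At the random point $z$, with $\partial=\partial/\partial z$,
\[
y\,\partial\cH F_n\to0,\qquad y\bigl(\E[S|\psi]+p_n'/p_n\bigr)\to0\qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\max(\cE,0)+\log\log s=o(\sqrt{\log s})$.

Let $u=\Lambda+\cH\bar F_n^\pm$, where $\bar F_n^\pm$ are the positive and negative parts. By Lemma \ref{L1} and (\ref{pos}), $\E u(i)$ and $\E u(z)$ are at most $C\Lambda$. Since $u\ge\Lambda$, Lemma \ref{L2} gives $\E[y^2|\nabla\log u|^2]\le C/\log s$. Hence $y|\nabla u|$ is of order at most $\Lambda/\sqrt{\log s}$ in probability, and $y\,\partial\cH\bar F_n\to0$.

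It remains to remove the bar. By (\ref{pos}) and Lemma \ref{L1}, $\E\,y|\partial\cH[F_n^0-\bar F_n^0]|\to0$. For the Gaussian part write $y\,\partial\cH\xi=\int k\xi\,d\omega$. The kernel $k$ is $y$ times a derivative of the Poisson kernel, and its supremum and total variation are at most $C/y$. So $k_1=k-\bar k$, with $\bar k$ the cell averages, satisfies $\|k_1\|\le C/(\ell y)\le Cs^{-\epsilon}$ and $|k_1|\le Cs$. We have $y\,\partial\cH[\xi-\bar\xi]=\int k_1\xi\,d\omega$. Splitting the integral at $|x-x'|=s^{-4}$, we bound its variance by
\[
\iint|\mathsf C(x,x')k_1(x)k_1(x')|\,\omega(dx)\omega(dx')\le Cs^{-\epsilon}\log s .
\]
This proves the first limit.

For the second limit we use (\ref{mean}). Lemma \ref{L2} with $u=1+\arg G_n\in[1,1+\pi]$ gives $\E[y^2|G_n'/G_n|^2]\le C/\log s$. Next take $u=\im m_+$, for which $u(i)\le2$ and $|\nabla\log u|=|m_+'|/\im m_+$. At the height $1/s$, keep the terms $n\le j<n+s$ in (\ref{im}) and bound their arithmetic mean from below by the geometric mean. With $q_j=G_j/p_j$ this gives
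\[
-\log\im m_+\le\frac1s\sum_{j=n}^{n+s-1}\Bigl(\log\Bigl|\frac{p_j}{p_n}\Bigr|^2-\log\Bigl|\frac{G_j}{G_n}\Bigr|^2\Bigr).
\]
By (\ref{Hlog}),
\[
\log|p_j/p_n|^2=\cH[F_j-F_n]-2(j-n)\log|\zeta| .
\]
The last term is bounded at the height $1/s$ over the support of $\chi$. Also $F_j-F_n=F_j^0-F_n^0$, so Lemma \ref{L1} gives $\E\|F_j-F_n\|\le C\Lambda$. With (\ref{pos}) and (\ref{logG}) we get $\E\int\chi\log^+(1/u(x+i/s))\,dx\le C\Lambda$. Lemma \ref{L2} now yields $\E[y^2|m_+'|^2/(\im m_+)^2]\le C\Lambda/\log s\to0$.
\end{proof}

\section{Fluctuations of the log-gas}\label{S5}

\subsection{Linear regression}

\begin{lemma}\label{L4}
Let $0<\theta<1$ and $\kappa>0$. Consider a sequence of centred Gaussian vectors $g$ in $\R^d$ with covariances tending to $\kappa\,\mathrm{Id}$, and of vectors $X$ independent of $g$. Suppose that $U=g+X$ is measurable with respect to $\psi$, and that $\hat g=\E[g|\psi]$ satisfies $\hat g-\theta U\to0$ in probability. Then $X$ converges in law to $\mathcal N(0,\kappa(\theta^{-1}-1)\mathrm{Id})$, and $\E|\hat g|^2\to\theta\kappa d$.
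\end{lemma}

\begin{proof}
The vectors $g$ and $\hat g$ are bounded in $L^4$, so $U$ is tight. Pass to a subsequential limit in law. There $X$ is independent of $g$, and $\hat g=\theta U$. The identity $\E[ge^{it\cdot U}]=\E[\hat ge^{it\cdot U}]$ passes to the limit. For $\phi(t)=\E e^{it\cdot U}$ it reads $i\kappa t\phi=-i\theta\nabla\phi$. Hence $U$ is centred Gaussian with covariance $(\kappa/\theta)\mathrm{Id}$, and both claims follow.
\end{proof}

\subsection{Mesoscopic scales}

Put $c=\gamma/\sqrt2$, so that $1-c^2=\beta/2$. Define
\begin{equation}\label{Y0}
g=2\sqrt2\,y\,\partial\cH\xi,\qquad Y_0=2y\Bigl(n\frac{\zeta'}\zeta+\frac2\beta\,\partial\cH\log w\Bigr),\qquad U=g+c(Y-Y_0).
\end{equation}
By (\ref{Hlog}), $U$ differs from $2\sqrt2\,y\,\partial\cH\psi$ by a non-random number. So it is $\psi$-measurable. The complex Gaussian $g$ is independent of $Y$, and
\[
\E|g|^2=\frac{4y^2|\zeta'|^2}{(1-|\zeta|^2)^2}\to1,\qquad \E g^2=\frac{4y^2\zeta'^2}{(1-\zeta^2)^2}\to0
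\]
as $y\to0$, uniformly for $x$ in compact subsets of $(-1,1)$. Differentiating $\cH F_n$ with the help of (\ref{Hlog}) gives
\[
2y\,\partial\cH F_n=2y\,p_n'/p_n+cU+Y_0 .
\]
Lemma \ref{L3} therefore says that $\E[Y-Y_0|\psi]-cU\to0$ in probability. Equivalently,
\begin{equation}\label{lin}
\E[g|\psi]-\frac\beta2\,U\to0 .
\end{equation}

Since $\epsilon$ and $\chi$ were arbitrary, there are sets of parameters $(x,t)\in(-1,1)\times(0,1)$, with complements of measure tending to $0$, such that (\ref{lin}) and the limits of $\E|g|^2$ and $\E g^2$ hold along every sequence chosen from these sets. Apply Lemma \ref{L4} with $d=2$, $\kappa=\frac12$ and $\theta=\beta/2$. It shows that $Y-Y_0$ converges to the circular Gaussian law of variance $c^{-2}(2/\beta-1)=2/\beta$. This proves Theorem \ref{T2}(b).

The lemma also gives $\E\Var(g|\psi)\to1-\beta/2=c^2$. On the other hand $\Var(g|\psi)=c^2\Var(Y|\psi)$, because $U$ is $\psi$-measurable. Since $c\ne0$, equation (\ref{var}) yields $\E|\alpha|^2\to0$ on the same sets. This is the step that is lost at $\beta=2$. As $|\alpha|\le1$, Fubini's theorem provides non-random heights $y_s\to0$ with
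\begin{equation}\label{refl}
\E\int_{-1}^1|\alpha(x+iy_s)|\,dx\to0 .
\end{equation}

\subsection{Macroscopic scale}

\begin{lemma}\label{L5}
Consider a deterministic sequence of finite measures $\mu$ with infinite support in $I$, indices $n$ and heights $y_s\to0$ such that $\int_{-1}^1|\alpha(x+iy_s)|\,dx\to0$. Then $n\to\infty$, and $a_{n+k}\to\frac12$, $b_{n+k}\to0$ for each $k\in\mathbb Z$.
\end{lemma}

\begin{proof}
If $n=0$ then $\alpha=1$, so we may assume $n\ge1$. Pass to a subsequence along which $a_n,a_{n+1},b_n$ and $\nu_\pm$ converge. Let $m_\pm^\infty$ be the limits of (\ref{m}). With $\mathsf c(m)=(m-i)/(m+i)$, the function
\[
H=\mathsf c(m_+)-\mathsf c(-\overline{m_-})
\]
is harmonic in the upper half-plane. The pseudo-hyperbolic distance between $m_+$ and $-\overline{m_-}$ equals $|\alpha|$, so $|H|\le2|\alpha|\le2$. Apply the Poisson formula in $\{y>y_s\}$. It shows that the limit of $|H|$ is at most twice the harmonic measure of $\R\setminus I$. Therefore the boundary values satisfy
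\begin{equation}\label{bv}
m_+^\infty=-\overline{m_-^\infty}\qquad\text{almost everywhere on }I .
\end{equation}

Put $m=m_+^\infty+m_-^\infty$. By (\ref{im}), $-1/m$ is the Stieltjes transform of a probability measure on $I$. So $\arg m$ has the boundary values $0$ on $(1,\infty)$ and $\pi$ on $(-\infty,-1)$. By (\ref{bv}) it equals $\pi/2$ almost everywhere on $I$. These values determine the bounded harmonic function $\arg m$, and $m\sim z$ at infinity. Hence $m=\sqrt{z^2-1}$, and $b_n\to0$.

The limits of $a_n^2\nu_-$ and $a_{n+1}^2\nu_+$ thus add up to $\pi^{-1}\sqrt{1-x^2}\,dx$. Both are then absolutely continuous, and by (\ref{bv}) their densities agree. So $a_n,a_{n+1}\to\frac12$, and $\nu_\pm$ tend to the semicircle law on $I$. Since $\nu_-$ has $n$ atoms, $n\to\infty$. The remaining coefficients are the recurrence coefficients of $\nu_\pm$. They converge to those of the semicircle law.
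\end{proof}

We can now prove Theorem \ref{T2}(a). Let $f$ be a non-constant real polynomial and $X=\sum f(x_i)-\E\sum f(x_i)$. For the two-sided Jacobi matrix with $a\equiv\frac12$ and $b\equiv0$, the second sum in (\ref{det}) equals $\sum_kk(f_k/2)^2=v(f)/2$. For any $\mu$ that sum is bounded by a constant depending only on $f$. By (\ref{refl}) and Lemma \ref{L5}, applied along almost surely convergent subsequences,
\begin{equation}\label{mmse}
\E\Var(X|\psi)\to v(f)/2 .
\end{equation}
The $k$th coordinate of $\psi$ is $g_k+\gamma\sqrt{2/k}\sum_iT_k(x_i)$. Hence, with
\[
g=\frac1{\gamma\sqrt2}\sum_{k\ge1}\sqrt k\,f_kg_k,\qquad \kappa=\Var g=\frac{v(f)}{\gamma^2},
\]
the variable $U=g+X$ is $\psi$-measurable. So $\E\Var(g|\psi)=\E\Var(X|\psi)$. Comparing the conditional expectation with the best linear estimator of $g$ gives
\begin{equation}\label{pyth}
\frac{\kappa\Var X}{\kappa+\Var X}=\E\Var(g|\psi)+\E\Bigl|\E[g|\psi]-\frac{\kappa}{\kappa+\Var X}\,U\Bigr|^2 .
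\end{equation}
By (\ref{mmse}), $\limsup1/\Var X\le(2-\gamma^2)/v(f)=\beta/v(f)$, which is the lower bound. If $\Var X\to v(f)/\beta$, the last term in (\ref{pyth}) tends to $0$ and the coefficient of $U$ tends to $\beta/2$. Lemma \ref{L4} then gives the Gaussian limit. \qed

\section{Real Ginibre ensemble}\label{S6}

We verify (\ref{hyp}) for the weight (\ref{cond}), with $\beta=1$ and $\eta=0$. Constants may depend on $B$.

\subsection{1-point density and mean potential}

Let $R^2$ be a Gamma variable of shape $N-1$, and let $Q(u)=\mathbb P(R^2>u)$. The densities of non-real and real eigenvalues are \cite{Ed,EKS,SW}
\begin{equation}\label{R1}
R_1^C(z)=\Bigl(\frac1\pi-\varrho(y)\Bigr)Q(|z|^2),\qquad R_1^R(t)=\frac{Q(t^2)}{\sqrt{2\pi}}+r(t).
\end{equation}
Here $r$ is non-negative and at most the probability density $|t|^{N-1}e^{-t^2/2}/(2^{N/2}\Gamma(N/2))$, and
\[
\varrho(y)=\frac1\pi-\sqrt{\frac2\pi}\,|y|e^{2y^2}\erfc(\sqrt2|y|),\qquad 0\le\varrho\le\frac C{1+y^2},\qquad\int_\R\varrho=\frac1{\sqrt{2\pi}} .
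\]
Both densities are bounded uniformly in $N$. Since $|\det J|$ is a product of independent chi variables with $1,\dots,N$ degrees of freedom,
\begin{equation}\label{chi}
\E|\det J|=\frac{2^{N/2}\Gamma(\frac{N+1}2)}{\sqrt\pi},\qquad \E\log|\det J|=\log\E|\det J|-\frac14\log N+O(1).
\end{equation}

\begin{lemma}\label{L6}
Fix $b<1$. Uniformly for real $|x|\le b\sqrt N$,
\[
\E\log|\det(J-x)|=\E\log|\det J|+x^2/2+O(1).
\]
\end{lemma}

\begin{proof}
By the symmetry $J\to-J$, the difference of the two expectations is the integral of $\phi(\lambda)=\frac12\log|1-x^2/\lambda^2|$ against (\ref{R1}). The event $R<\frac{1+b}2\sqrt N$ has an exponentially small probability.

The uniform density $1/\pi$ on the disc of radius $R$ contributes $x^2/2$ if $R\ge|x|$, and an amount in $[0,x^2/2]$ otherwise. The density $r$ is concentrated near $\pm\sqrt N$ and contributes $O(1)$. For the remaining terms note that $\int_\R\phi(t+iy)\,dt=0$ and $\int_\R|\phi(t+iy)|\,dt\le C|x|$ for every $y$. Their sum is therefore
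\[
\E\int\varrho(y)\bigl(\Phi_R(y)-\Phi_R(0)\bigr)dy,\qquad\Phi_R(y)=\int_{t^2+y^2>R^2}\phi(t+iy)\,dt .
\]
We always have $|\Phi_R|\le C|x|$. If $R\ge\frac{1+b}2\sqrt N$, then by scaling the even function $\Phi_R$ has a second derivative $O(1/R)$ for $|y|\le R/2$. In that case $|\Phi_R(y)-\Phi_R(0)|\le C\min(y^2/R,R)$, whose integral against $\varrho$ is bounded.
\end{proof}

\subsection{Variation of the weight}

\begin{lemma}\label{L7}
On the interval $\sqrt NB$ we have $\E[n+\TV(\log W)]\le C\sqrt N\log N$.
\end{lemma}

\begin{proof}
The bound on $\E n$ follows from (\ref{R1}). It suffices to show that the variation of $\log W$ over $\{x\in\sqrt NB:|x-x_0|\le1\}$ has mean $O(\log N)$, for every $x_0\in\sqrt NB$. Put
\[
u(z)=\log|\det(J-z)|-\tfrac12|z|^2-\tfrac12\log N! .
\]
Expansion in principal minors gives $\E|\det(J-z)|^2=N!\sum_{k\le N}|z|^{2k}/k!$. So $\E e^{2u}\le1$ and $\E u^+\le1$. By subharmonicity, the mean of $u$ over the disc $|z-x_0|<3$ is at least $u(x_0)-C$. By Lemma \ref{L6} and (\ref{chi}), $\E u(x_0)\ge-C\log N$. Hence the $L^1$ norm of $u$ on this disc has mean $O(\log N)$.

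Call an eigenvalue near if it lies in the disc, and far otherwise. The function
\[
u_1(z)=u(z)+\tfrac12|z-x_0|^2-\sum_{\rm near}\log|z-\lambda|
\]
is harmonic in the disc. Its $L^1$ norm also has mean $O(\log N)$, because the densities (\ref{R1}) are bounded. Thus $\E\sup_{|z-x_0|\le1}|\nabla u_1|\le C\log N$. On the real axis, up to a constant,
\[
\log W=u_1-\tfrac12(x-x_0)^2+\sum_{{\rm near},\ \lambda\notin\sqrt NB}\log|x-\lambda|-\sum_{{\rm far},\ \lambda\in\sqrt NB}\log|x-\lambda| .
\]
A term of the first sum has variation at most $C+2\log^+(1/\operatorname{dist}(\lambda,\sqrt NB))$. A term of the second has variation at most $C/|\lambda-x_0|$. By (\ref{R1}) these add up to $O(1)$ and $O(\log N)$ in the mean.
\end{proof}

\subsection{Adding one eigenvalue}

Here we compare the dimensions $N$ and $N+1$. Let $\tilde\tau_n$ be $1/n!$ times the integral of (\ref{cond}) over $(\sqrt NB)^n$. By (\ref{jpd}), the configuration outside $\sqrt NB$ has the density $K_N\tilde\tau_n$ times a factor that depends on that configuration alone. In dimension $N+1$, with the same interval, it has the density $K_{N+1}\tilde\tau_{n+1}$ times the same factor. The latter has total mass at most $1$. Therefore
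\begin{equation}\label{ratio}
\E\,\frac{\tilde\tau_{n+1}}{\tilde\tau_n}\le\frac{K_N}{K_{N+1}}=\sqrt{2\pi}\;\E|\det J| .
\end{equation}

Let $L$ be the half-length of $\sqrt NB$, and $\omega_B$ its arcsine law. Map the interval onto $I$ and let $w=e^{-V}$ be the transported weight $W$. Then $\tilde\tau_{n+1}/\tilde\tau_n=L(L/2)^n\tau_{n+1}/\tau_n$. Moreover $\int\log|x-x_i|\,\omega_B(dx)=\log(L/2)$ for each eigenvalue $x_i$ in the interval. So
\[
\cE(s)=\log\frac{\tilde\tau_{n+1}}{\tilde\tau_n}-\int\Bigl(\log|\det(J-x)|-\frac{x^2}2\Bigr)\omega_B(dx)-\log L+\frac12\log s .
\]
Choose $s=\lceil\sqrt N\log^2N\rceil$. By Jensen's inequality, (\ref{ratio}), Lemma \ref{L6} and (\ref{chi}),
\begin{equation}
\E\,\cE(s)\le\frac14\log N-\frac12\log N+\frac12\log s+C\le\log\log N+C .
\end{equation}
For a lower bound put $s'=\max(s,\lceil n+\TV(V)\rceil)$. By Lemma \ref{L7}, $\E s'\le2s$ for large $N$, and $\mathbb P(s'>s)\to0$. Lemma \ref{L1}, applied with $s'$, gives
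\[
\cE(s)\ge-\tfrac12\log(s'/s)-C\log\log s' .
\]
Hence $\E|\cE(s)|\le C\log\log N$, and (\ref{hyp}) holds in probability.

Every subsequence of dimensions thus has a further subsequence along which (\ref{hyp}) holds almost surely. The conclusions of Theorem \ref{T2} therefore hold, in probability, for the conditional law given $\cF_B$. Since $\log s\sim\frac12\log N$, part (b) of that theorem proves Theorem \ref{T1}(c).

\subsection{Upper bound and end of the proof}

We use the central limit theorem of Cipolloni, Erd\H os and Schr\"oder \cite{CES}, which includes convergence of moments. For real $F\in C_c^\infty(\C)$ with $F(\bar z)=F(z)$, it gives
\begin{equation}\label{ces}
\lim_{N\to\infty}\Var\sum_\lambda F(\lambda/\sqrt N)=\frac1{2\pi}\int_{|z|<1}|\nabla F|^2+\sum_{k\in\mathbb Z}|k||\hat F_k|^2\le\frac1{2\pi}\int_\C|\nabla F|^2 .
\end{equation}
Here $\hat F_k$ are the Fourier coefficients on the unit circle. The inequality is Dirichlet's principle for the exterior of the disc.

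By conformal invariance, the harmonic extension of $f|_B$ to $\C\setminus B$ has the Dirichlet integral $2\pi v_B(f)$. Choose a smooth compactly supported function equal to $f(\re z)$ near $B$. Its difference from the harmonic extension is continuous on the Riemann sphere and vanishes on $B$. That difference is thus a limit, in the Dirichlet norm, of functions in $C_c^\infty(\C\setminus B)$. After symmetrizing we obtain, for every $\epsilon>0$, a function $F$ admissible in (\ref{ces}) with
\begin{equation}\label{ext}
F(z)=f(\re z)\ \text{ near }B,\qquad\frac1{2\pi}\int_\C|\nabla F|^2\le v_B(f)+\epsilon .
\end{equation}
The same construction applies with $I$ in place of $B$.

\emph{Part (b).} The difference $X-\sum_\lambda F(\lambda/\sqrt N)$ is $\cF_B$-measurable. So (\ref{ces}) and (\ref{ext}) give
\begin{equation}\label{up}
\limsup\E\Var(X|\cF_B)\le v_B(f).
\end{equation}
Let $f$ be a polynomial. By Theorem \ref{T2}(a), $\mathbb P(\Var(X|\cF_B)<v_B(f)-\delta)\to0$ for every $\delta>0$. Together with (\ref{up}) this forces $\Var(X|\cF_B)\to v_B(f)$ in $L^1$. The second statement of Theorem \ref{T2}(a) then gives the conditional Gaussian limit. A general smooth $f$ is a polynomial plus a remainder with arbitrarily small $v_B$. The bound (\ref{up}) for the remainder extends both conclusions to $f$.

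\emph{Part (a).} Choose $F$ as in (\ref{ext}) for $I$. By (\ref{R1}), real eigenvalues outside a fixed neighbourhood of $I$, on the scale $\sqrt N$, have an exponentially small expected number and exponentially small moments. Thus $X-\sum_\lambda F(\lambda/\sqrt N)$ is $\cC$-measurable up to an error that tends to $0$ in $L^2$. Hence $\limsup\E\Var(X|\cC)\le v(f)$.

Now take $B=[-b,b]$ and write
\[
X-\E[X|\cC]=\bigl(X-\E[X|\cF_B]\bigr)+\Xi,\qquad\Xi=\E[X|\cF_B]-\E[X|\cC].
\]
Part (b) applies to the first term, because the eigenvalues outside $\sqrt NB$ cancel in it. So its conditional law given $\cC$ tends to $\mathcal N(0,v_B(f))$ in probability. Furthermore
\[
\Var(X|\cC)=\E[\Var(X|\cF_B)|\cC]+\E[\Xi^2|\cC].
\]
This gives $\limsup\E\,\Xi^2\le v(f)-v_B(f)$. As $b\to1$ we have $v_B(f)\to v(f)$, and both claims of part (a) follow. \qed

\section{Conclusions}

We have determined, for smooth linear statistics, how much the complex eigenvalues of a real Ginibre matrix reveal about the real ones. The proof also identifies the best prediction. If $F$ satisfies (\ref{ext}) for $I$, then $\E[X|\cC]$ equals a constant minus $\sum_{\lambda\notin\R}F(\lambda/\sqrt N)$, up to a mean square error of at most $\epsilon+o(1)$. This follows by subtracting the limit in Theorem \ref{T1}(a) from (\ref{ces}). So the real spectrum is predicted by harmonic extension of the test function, no nonlinear use of the complex eigenvalues does asymptotically better, and the residual is the Gaussian field of the GOE.

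Some questions remain. Theorem \ref{T1}(c) concerns most points and most scales, not a prescribed point and scale, and we prove nothing on the scale of the level spacing. We expect the number of real eigenvalues in a fixed bulk interval to have the conditional variance $\pi^{-2}\log N$ to leading order, as the number variance of the GOE suggests. For a general weight, Theorem \ref{T2}(a) gives only the lower bound on the variance, and we do not know whether (\ref{hyp}) alone implies the matching upper bound.

\end{document}
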